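# Node-Weighted Network Design with Direction-Dependent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An undirected node-weighted graph can be viewed as a directed graph in which the price of a node does not depend on the arc used to enter it. We ask what happens when all prices may deviate from this pattern by a factor of at most β. With h terminals, ignoring the deviation gives an O(β log h) approximation for Steiner tree and for single-sink non-uniform buy-at-bulk. We determine the correct dependence on β for both problems. For every fixed β we prove the following, with absolute hidden constants.

- A polynomial-time O(√β log h) approximation for Steiner tree.
- A matching Ω(√β log h) hardness, unless NP ⊆ BPP.
- An Ω(β log h) hardness for single-sink buy-at-bulk with unequal demands, under the same assumption.

For quasi-polynomial-time algorithms the same thresholds hold at β = log^a h, with a < 2 for Steiner tree and a < 1 for buy-at-bulk, unless NP has randomized quasi-polynomial-time algorithms. So a bounded dependence on direction separates two problems that have the same threshold in node-weighted graphs.

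## 1 Introduction

Chekuri, Hajiaghayi, Kortsarz and Salavatipour [4] proved that single-sink buy-at-bulk with node weights has approximability threshold Θ(log h). This is also the threshold of its special case, node-weighted Steiner tree [13]. They point out that node weights can be moved to the edges if the graph is made directed, but that directed problems tend to be much harder.

The directed graphs obtained in this way are very special: every arc entering a node v is charged the same amount for v. This is an idealization. The price of connecting a router may depend on the port through which it is fed, because different links need different interfaces. We ask how the logarithmic guarantees degrade when the price of a node or link may vary with direction by a bounded factor.

**Skew:** Let G = (V, E) be an undirected graph on n nodes, and regard each edge as two opposite arcs. A function c on the arcs has *skew at most β* if there are weights c₀ : V ∪ E → ℝ₊ such that every arc (u,v) satisfies

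$$c_0(uv)+c_0(v)\ \le\ c(u,v)\ \le\ \beta\,\bigl(c_0(uv)+c_0(v)\bigr). \tag{1}$$

Skew 1 is the node-weighted setting. Every positive function on the arcs has finite skew, so the parameter leads all the way to directed graphs.

**Skewed Steiner tree:** The input consists of G, arc costs c of skew at most β, a root r, and a set T ⊆ V∖{r} of h terminals. We seek a cheapest set of arcs that contains a directed path from r to each terminal.

**Skewed non-uniform single-sink buy-at-bulk:** The input also contains arc lengths ℓ of skew at most β and a demand δ(t) for each terminal. We choose a directed path P_t from r to each terminal t, minimizing

$$c\Bigl(\bigcup_t P_t\Bigr)+\sum_t\delta(t)\,\ell(P_t).$$

As in the linear program of [4], paths are oriented away from the sink r. For β = 1 this is the two-cost problem studied there.

**Results:** We obtain bounds that are tight up to absolute constants.

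- Skewed Steiner tree has a deterministic O(√β log h) approximation that runs in time n^{O(√β)} (Theorem 3.1).
- For fixed β, skewed Steiner tree is Ω(√β log h)-hard to approximate unless NP ⊆ BPP (Theorem 4.1).
- For fixed β, skewed buy-at-bulk is Ω(β log h)-hard to approximate unless NP ⊆ BPP, even when the lengths have skew 1 (Theorem 5.1). Ignoring the skew and running the algorithm of [4] is therefore optimal up to a constant.

The lower bounds extend to β = log^a h, for fixed a < 2 and a < 1 respectively. They then apply to quasi-polynomial-time algorithms and assume NP ⊄ BPTIME(n^{polylog n}). For a < 1 the two thresholds are thus log^{1+a/2} h and log^{1+a} h.

**Remark:** The two problems agree at both ends of the scale. At skew 1 both have threshold Θ(log h). In arbitrary directed graphs both have quasi-polynomial-time O(log² h / log log h) approximations [8, 9], and this is optimal under the Projection Games Conjecture and a subexponential hardness assumption [9]. Our separation occurs between these ends.

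We leave two questions open. The hard buy-at-bulk instances have demands as large as h^{O(β log 2β)}, and we do not determine the threshold for unit demands. We also do not know whether the exponent in the running time of Theorem 3.1 must grow with β.

**Related Work:** Klein and Ravi [13] gave the O(log h) approximation for node-weighted Steiner tree. Gholami and Hajiaghayi [7] recently extended the O(log h) ratio of [4] to multicommodity demands.

For directed Steiner tree, Charikar et al. [3] obtain ratio O(h^ε) in polynomial time for each fixed ε > 0. Halperin and Krauthgamer [12] proved log^{2−ε} h hardness under a quasi-polynomial-time assumption. Hajiaghayi and Yun [10] exclude polylogarithmic ratios in deterministic polynomial time unless FPT = W[1].

The closest earlier parameter is *edge asymmetry*, the largest ratio between the costs of two opposite arcs. Ramanathan [15] gave an approximation ratio linear in it, and it has been studied extensively online [1]. It is the case of (1) in which c₀ vanishes on nodes. A node-weighted graph can have unbounded edge asymmetry, so those results do not apply here.

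To our knowledge, the best previous bounds for skew β were O(β log h), the general directed ratios above, and the Ω(log h) hardness inherited from set cover.

**Techniques:** Our algorithm is the merging algorithm of [13], with spiders replaced by trees of H levels. We find such trees by the recursive greedy method of [3], which loses a factor of H. The shifting argument of Borchers and Du [2] shows that walking back to their centers costs only O(β/H) times the optimum. The two losses balance at H = √β.

Both lower bounds use the tree and the random groups of [12], whose analysis builds on the integrality gap in [11]. The existing analyses treat subtrees that contain the root. With bounded skew, a solution can enter the tree anywhere through a terminal. We therefore prove a stronger statement: every set that meets all groups has large *effective conductance* to the root. It is modeled on Lyons's connection between percolation and conductance on trees [14].

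For buy-at-bulk we unfold the tree into a series-parallel network. We use geometric demands and lengths to enforce priorities, an idea from [5].

**Organization:** Section 2 collects the facts we use. Section 3 gives the algorithm, and Section 4 proves that its ratio is optimal. Section 5 treats buy-at-bulk. The conductance statement is proved in Appendix A.

## 2 Preliminaries

We write OPT for the optimum value and d(u,v) for the cost of a cheapest directed path from u to v. We assume h ≥ 2. The following is the baseline.

**Proposition 2.1** *Both skewed problems have a polynomial-time O(β log h) approximation.*

**Proof.** Find weights c₀ and ℓ₀ as in (1) by linear programming, and reset them to zero at r. Forgetting the directions in an optimal solution shows that the resulting undirected instance has optimum at most OPT. Apply the O(log h) approximation of [4, Theorem 4.1]. Inside its output, take a shortest-path tree from r with respect to ℓ₀ and orient it away from r. Each node is entered at most once, so by (1) the objective grows by a factor of at most β. □

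We use the usual set cover analysis in the following form.

**Lemma 2.2** *Suppose an algorithm removes terminals in rounds. In a round that starts with m terminals, suppose it pays at most ρ·OPT/m per terminal removed. Then it pays at most ρ(1 + ln h)·OPT in total.*

A *label cover* instance has a bipartite graph with sides A and B, a probability distribution on its edges, and an alphabet Σ. Each edge e = (u,v), with u ∈ A and v ∈ B, carries a partial map π_e : Σ → Σ. A labeling λ : A ∪ B → Σ *satisfies* e if π_e(λ(u)) = λ(v). We let N bound the numbers of vertices, edges and labels, and we assume N is large.

**Theorem 2.3** (Dinur and Steurer [6, Corollary 1.4]) *For every constant γ > 0 it is NP-hard to distinguish the following cases.*

- *Yes: some labeling satisfies all edges.*
- *No: every labeling satisfies a random edge with probability at most η = (ln N)^{−γ}.*

## 3 Approximation Algorithm for Skewed Steiner Tree

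This section proves the following tradeoff.

**Theorem 3.1** *For every integer H ≥ 2, skewed Steiner tree has a deterministic algorithm with running time n^{O(H)} and ratio 4(H + 2β/H)(1 + ln h). For H = ⌈√β⌉ + 1 the ratio is O(√β log h).*

Running times omit a polynomial factor in the bit length of the costs.

Let X ⊆ T. A *k-level spider* with center v is a rooted tree of height between 1 and k whose nodes are labeled by vertices of G. The root is labeled v, and the leaves are labeled by distinct members of X. Other labels may repeat. An edge from a node labeled u to a child labeled u′ costs d(u,u′). The *density* of the spider is its cost divided by its number of leaves. By repeating labels, we may assume that all leaves have depth exactly k.

A *plan* from v is a collection of paths, together with a nonempty set of terminals reachable from v in their union. We say that the plan *serves* these terminals. Its density is the sum of the costs of its paths divided by the number of terminals served.

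**Overview of the algorithm:** We maintain a set X of active terminals. Each round buys a plan that starts at r or at an active terminal s and serves other active terminals. The served terminals leave X, while s stays. Figure 1 gives the details. The subroutines Best and Grow are the recursive greedy procedure of [3].

```
Best_1(v, X):  Return a cheapest path from v to a terminal of X.
               It serves that one terminal.

Grow_k(v, X):  Repeatedly call Best_k(v, .) on the unserved terminals of X,
               until all are served. For each j, output the plan formed
               by combining the first j plans.

Best_k(v, X), k >= 2:
               For every vertex u and every plan in Grow_{k-1}(u, X),
               add a cheapest v-u path. Return a result of least density.

Main:          X <- T. While X is nonempty:
  1. For every s in X + r with X - s nonempty, every vertex v, and every
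     plan in Grow_H(v, X - s), add a cheapest s-v path.
  2. Buy a result of least density. Delete the terminals it serves from X.
```
*Figure 1: The algorithm for Theorem 3.1.*

The first lemma is essentially from [3]. We include the proof because we need part (b) separately.

**Lemma 3.2** *Suppose there is a k-level spider with center v, cost C, and m leaves in X.*

*(a) Best_k(v,X) has density at most kC/m.*

*(b) For each 0 < θ < 1, some plan in Grow_k(v,X) serves at least θm terminals and has density at most kC/((1−θ)m).*

**Proof.** We first show that (a) implies (b) for the same k. Take the first output of Grow that serves at least θm terminals. Before each call contributing to it, more than (1−θ)m leaves of the spider were unserved. Apply (a) to the part of the spider that spans those leaves.

Part (a) is clear for k = 1. For k ≥ 2, averaging gives a child u of the center whose subtree has cost C′ and m′ leaves, with (d(v,u) + C′)/m′ ≤ C/m. Apply (b) to this subtree, with k−1 levels and θ = 1/k. We get a plan from u that serves at least m′/k terminals and has density at most kC′/m′. The path from v to u adds at most k·d(v,u)/m′ to the density. □

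The next lemma is the only place where the skew is used.

**Lemma 3.3** *Let X ⊆ T be nonempty. There are s ∈ X ∪ {r} and an H-level spider, with center v, cost C and m ≥ 1 leaves in X∖{s}, such that*

$$\frac{HC+d(s,v)}{m}\ \le\ 2\Bigl(H+\frac{2\beta}{H}\Bigr)\frac{\mathrm{OPT}}{|X|}.$$

**Proof.** Take an optimal arborescence and keep only its paths from r to X. Give each t ∈ X a new child labeled t, at cost zero. Then suppress every non-root node that has one child. The leaves of the resulting tree are the members of X. Its edges represent arc-disjoint paths of total cost at most OPT.

Call its internal nodes other than r *branch nodes*. Each has at least two children, so there are fewer than |X| of them. Each has its own entering arc in the arborescence, so their c₀-weights sum to at most OPT.

Order the children of every node. From a branch node v, step to the first child, and then follow last children down to a leaf s(v). Let Q_v be the corresponding path of G. These paths are arc-disjoint, because v can be recovered from any tree edge of Q_v by moving up to the nearest first-child edge.

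The reverse of Q_v uses the same edges of G. Apart from v, it enters only nodes that Q_v enters. Hence (1) gives d(s(v),v) ≤ β(c(Q_v) + c₀(v)), and so

$$\sum_{v\text{ branch}} d(s(v),v)\le 2\beta\cdot\mathrm{OPT}. \tag{2}$$

Put s(r) = r. For a shift j ∈ {0,…,H−1}, let the *centers* be r and the branch nodes whose depth is j modulo H. Assign each leaf to the nearest center above it. The *piece* of a center v consists of the paths from v to its assigned leaves other than s(v). The pieces of one shift are edge-disjoint, and every nonempty piece is an H-level spider.

Now sum over all pieces of all shifts. Each branch node is a center for exactly one shift. By (2), the quantities HC + d(s(v),v) sum to at most (H² + 2β)·OPT. The numbers of leaves sum to at least H|X| − |X| ≥ H|X|/2. Some nonempty piece has ratio at most the ratio of these sums. □

**Proof of Theorem 3.1.** Apply Lemma 3.2(b) with θ = 1/2 to the spider of Lemma 3.3. Step 1 then considers a plan of density at most 2(HC + d(s,v))/m ≤ 4(H + 2β/H)·OPT/|X|. Lemma 2.2 gives the ratio.

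After every round, each terminal is reachable from X ∪ {r} along bought arcs. The final solution is therefore feasible. A call to Best_k makes at most nh calls to Best_{k−1}, which gives the running time. □

## 4 Hardness of Skewed Steiner Tree

We show that the square root cannot be improved.

**Theorem 4.1** *Let β ≥ 1 be a fixed integer. Unless NP ⊆ BPP, no polynomial-time algorithm for skewed Steiner tree has ratio (√β ln h)/400 for all large h. If instead β = ⌈(ln h)^a⌉ for a fixed rational 0 < a < 2, the same holds for quasi-polynomial-time algorithms, unless NP ⊆ BPTIME(n^{polylog n}).*

**Corollary 4.2** *In both settings of Theorem 4.1, and under its assumptions, skewed Steiner tree has approximability threshold Θ(√β log h).*

### 4.1 A Conductance Lemma

Fix a label cover instance and an integer H ≥ 2 that is bounded by a fixed power of ln N. Put M = H ln N. We choose γ in Theorem 2.3 so large that

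$$\sqrt\eta\ \le\ \frac1{32H^2M^3}. \tag{3}$$

For x ∈ A ∪ B, let p(x) be half the probability that a random edge contains x. These numbers sum to 1.

Let 𝒯 be the tree whose nodes are the sequences z = ((x₁,a₁),…,(x_j,a_j)), where 0 ≤ j ≤ H, x_k ∈ A ∪ B and a_k ∈ Σ. The depth of z is |z| = j, and its parent z⁻ is obtained by dropping the last pair. Its *weight* is w(z) = p(x₁)⋯p(x_j).

A labeling λ *selects* the nodes with a_k = λ(x_k) for all k. At each depth, the selected nodes have total weight 1.

Let L be a set of nodes of depth i. A *potential* for L is a function U from the nodes of depth at most i to [0,1] that is 0 at the root and 1 on L. Its *energy* is

$$\mathcal E(U)=\sum_{1\le |z|\le i} w(z)\bigl(U(z)-U(z^-)\bigr)^2 .$$

The least energy is the effective conductance between the root and L when the edge above z has conductance w(z).

Both lower bounds rest on the following lemma, which we prove in Appendix A.

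**Lemma 4.3 (Conductance lemma)** *In randomized time N^{O(H)} one can construct, for each 1 ≤ i ≤ H, a family 𝒢_i of at most N^{5H} sets of nodes of depth i, called groups, with the following properties.*

*(a) In the Yes case, every group contains a node selected by the satisfying labeling.*

*(b) In the No case, the following holds with probability 1 − o(1). For every i and every set L of depth-i nodes that meets all groups of 𝒢_i, every potential for L has energy at least M/22.*

An empty group can occur only in the No case, and the reductions then reject at once. Both reductions create one terminal per group that they use. By repeating groups we arrange that there are exactly h = N^{6H} terminals. Thus ln h = 6M.

### 4.2 The Reduction

**Proof of Theorem 4.1.** Let H ≥ 2 be the least integer with H² ≥ β. In the second setting, β is evaluated at h = N^{6H}. Since a < 2, this H exists and is polylogarithmic in N. In both settings, minimality gives H ≤ 2√β.

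The graph consists of 𝒯, rooted at r, and a terminal for each group of 𝒢_H. A terminal is adjacent to the members of its group. For a tree node z ≠ r, the arc from its parent costs w(z), and every other arc into z costs βw(z). Arcs into r and into terminals are free. Setting c₀(z) = w(z) on the non-root tree nodes, and c₀ = 0 elsewhere, shows that the skew is at most β.

In the Yes case, the selected nodes give a solution of cost H.

In the No case, assume that the event in Lemma 4.3(b) holds, and consider a feasible arborescence. Let F be the set of tree nodes that it enters from their parents. Let J be the set of its other non-root tree nodes. Its cost is w(F) + βw(J), and the depth-H nodes of F ∪ J meet every group.

Define U(z) = |y|/H, where y is the deepest node of F ∪ J ∪ {r} on the path from r to z. This is a potential for those depth-H nodes. The difference U(z) − U(z⁻) equals 1/H on F, is at most 1 on J, and is zero elsewhere. Hence

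$$\frac M{22}\ \le\ \frac{w(F)}{H^2}+w(J)\ \le\ \frac{w(F)+\beta w(J)}{\beta}.$$

The gap between the two cases is at least βM/(22H) ≥ (√β ln h)/264. The instance has size N^{O(H)}. This is polynomial for fixed β and quasi-polynomial in the second setting. □

## 5 Skewed Non-Uniform Single-Sink Buy-at-Bulk

For buy-at-bulk, the factor β in Proposition 2.1 is necessary.

**Theorem 5.1** *Let β ≥ 1 be a fixed integer. Unless NP ⊆ BPP, no polynomial-time algorithm for skewed buy-at-bulk has ratio (β ln h)/400 for all large h. If instead β = ⌈(ln h)^a⌉ for a fixed rational 0 < a < 1, the same holds for quasi-polynomial-time algorithms, unless NP ⊆ BPTIME(n^{polylog n}). The hard instances have lengths of skew 1 and integer demands of size h^{O(β log 2β)}.*

**Corollary 5.2** *In both settings of Theorem 5.1, and under its assumptions, skewed buy-at-bulk has approximability threshold Θ(β log h).*

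**Overview of the construction:** In Section 4 a solution can pay the factor β on a single level of 𝒯 and ignore all levels above it. To prevent this, we give every level its own terminals. We also lay out the tree in post-order, so that the cheap entrance to a node lies behind its descendants. The lengths forbid a terminal to use the terminals of deeper levels as shortcuts.

### 5.1 The Network

Let H ≥ 2 be the least integer with H ≥ β(1 + ln H), where β is again evaluated at h = N^{6H}. Then H = O(β log 2β). Since a < 1, H is polylogarithmic in N in the second setting.

List the vertices of A ∪ B as x¹,…,x^ν. The network has three kinds of nodes: junctions, routers and terminals. There is one router for each non-root node z of 𝒯, and we call it z as well. We define two kinds of subnetworks recursively.

- The *corridor* of a leaf of 𝒯 is a single junction. The corridor of any other node z has junctions j₀,…,j_ν. For each 1 ≤ k ≤ ν and each label b, it contains the block of the child (z,(x^k,b)), with entry j_{k−1} and exit j_k. These blocks are disjoint apart from their entries and exits.
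- The *block* of a non-root node z is the corridor of z, followed by the router z, followed by an exit junction. Its entry is the first junction of the corridor. The router is adjacent to the last junction of the corridor and to the exit.

The network consists of the corridor of the root of 𝒯, whose first junction is r, together with the terminals. For each i and each group of 𝒢_i there is a terminal of *rank* i. It is adjacent to the routers of its group.

Set c₀(z) = w(z)/H for routers with |z| < H, and c₀(z) = w(z) for routers with |z| = H. All other nodes and all edges have c₀ = 0. The *front arc* of z enters z from the last junction of its corridor and costs c₀(z). Every other arc into z costs βc₀(z). All remaining arcs are free. The skew is at most β.

A terminal of rank i has demand δ_i = h^{2(H−i)}. Every arc into it has length 1/(hδ_i). All other arcs have length zero, so the lengths have skew 1.

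**Lemma 5.3** *In the Yes case, OPT ≤ 3.*

**Proof.** Cross the corridor of the root, always choosing the block given by the satisfying labeling. This path enters exactly the selected routers, each through its front arc. It costs (H−1)/H + 1 and has length zero. By Lemma 4.3(a), every terminal is adjacent to the path. Each of the h terminals then pays 1/h for its last arc. □

### 5.2 Soundness

Fix a solution of value less than βM. We may assume that its paths are simple. If the path of a rank-i terminal passed through a terminal of larger rank, its routing cost would be at least h²/h ≥ βM. So this never happens.

We define *complete* routers from the leaves of 𝒯 upward. A router z is complete if its front arc is bought and, unless |z| = H, for every x ∈ A ∪ B some child (z,(x,b)) is complete. Let F be the set of complete routers. Let J be the set of routers entered by a bought arc other than the front arc. These two sets may intersect.

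**Lemma 5.4** *For each i, the depth-i members of F ∪ J meet every group of 𝒢_i.*

**Proof.** We first prove two statements together, by induction from the leaves.

1. If a bought simple path crosses the corridor of a non-leaf z from j₀ to j_ν and stays inside it, then z has a complete child (z,(x,b)) for every x.
2. If a bought simple path crosses the block of z from entry to exit and stays inside it, then z is complete.

For the first statement, the junctions j₁,…,j_{ν−1} are cut vertices of the corridor. The path visits them in order, and between j_{k−1} and j_k it crosses one block. The second statement applies to that block. For the second statement, the path must cross the corridor of z and then use the front arc. The first statement applies unless z is a leaf, in which case the front arc suffices.

Now take a terminal t of rank i, and let z be the router just before t on P_t. Then z lies in the group of t. If z ∉ J, the path uses the front arc of z. For i = H this makes z complete.

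For i < H, consider the corridor of z without its first junction. This set does not contain r. Its only neighbors outside the set are that junction, the router z, and terminals of rank larger than i. The path P_t avoids those terminals and visits z only once. So it crosses the corridor before it reaches z, and z is complete by the first statement. □

**Lemma 5.5** *In the No case, if the event of Lemma 4.3(b) holds, then OPT ≥ βM/22.*

**Proof.** It suffices to consider the solution fixed above. For each non-leaf z ∈ F and each x, choose one complete child (z,(x,b)) and call it *primary*. Call the members of F that are not primary *founders*.

Each member of F descends through primary children from a unique founder. This partitions F into families. The family of a founder y has total weight w(y) at every depth from |y| to H. Let F_i and J_i denote the depth-i parts of F and J. Then

$$\sum_{y\text{ founder}}w(y)=w(F_H). \tag{4}$$

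Fix i. For z ∈ F with |z| ≤ i and founder y, put

$$u(z)=\frac{|z|-|y|+1}{i-|y|+1}.$$

Put u = 0 on all other nodes of depth at most i, and then reset u to 1 on J_i. Let U(z) be the maximum of u along the path from the root to z. Then U is a potential for F_i ∪ J_i.

The difference U(z) − U(z⁻) is at most 1 on J_i. At any other member of the family of y it is at most 1/(i−|y|+1). Everywhere else it is zero. The family of y occupies i−|y|+1 of the levels up to i. Lemmas 5.4 and 4.3(b) therefore give

$$\frac M{22}\ \le\ w(J_i)+\sum_{y\text{ founder},\ |y|\le i}\frac{w(y)}{i-|y|+1}.$$

Summing over i = 1,…,H and using (4), we obtain

$$\frac{HM}{22}\ \le\ w(J)+(1+\ln H)\,w(F_H).$$

Multiply by β/H. The choice of H gives βM/22 ≤ βw(J)/H + w(F_H). The first term is at most the cost of the bought non-front arcs. The second is at most the cost of the bought front arcs. □

**Proof of Theorem 5.1.** By Lemmas 5.3 and 5.5, the gap is at least βM/66 = (β ln h)/396. The instance has size N^{O(H)}, and its demands are at most h^{2H}. The theorem follows from Theorem 2.3. □

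## A Omitted Proofs

**Proof of Lemma 4.3.** A *test* of depth i consists of label cover edges e₁,…,e_i and a bit ω(z,b) for each node z with |z| < i and each b ∈ Σ. Let |z| = j−1 and e_j = (u,v). The following children of z are *open*, and no others:

- (z,(u,a)), if π_{e_j}(a) is defined and ω(z,π_{e_j}(a)) = 0;
- (z,(v,b)), if ω(z,b) = 1.

The group of the test consists of the depth-i nodes that can be reached from the root through open nodes. For each of the at most N^i edge sequences, draw N^{4H} independent uniform choices of ω. The resulting groups form 𝒢_i.

Suppose λ satisfies all edges. At a selected node z, the single bit ω(z,λ(v)) opens one of the two selected children (z,(u,λ(u))) and (z,(v,λ(v))). Following such children from the root proves (a).

For (b), assume the No case. For s,t ∈ [0,∞] define

$$\psi(s,t)=-\ln\frac{e^{-s}+e^{-t}}2,\qquad \varphi(s)=\psi(s,0),\qquad \langle s\rangle=\min(s,M).$$

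The functions φ and ⟨·⟩ are nondecreasing and concave, and they vanish at 0. Hence both are subadditive. Note also that φ ≤ ln 2 and M ≥ 2.

**Claim A.1** *For all s,t ∈ [0,∞] and θ ∈ [0,1]:*

*(i) ⟨s⟩ ≤ 2Mφ(s).*

*(ii) 2φ(s) ≤ (1−θ)⟨s⟩ + 2θ².*

*(iii) The quantity Δ = ψ(s,t) − φ(s) − φ(t) is nonnegative, and ⟨Δ⟩ ≤ ⟨s⟩⟨t⟩.*

**Proof.** (i) Concavity and monotonicity give φ(s) ≥ φ(M)⟨s⟩/M. Also φ(M) ≥ φ(2) > 1/2.

(ii) If s ≥ M or θ = 1, the right side is at least 2(1−θ+θ²) ≥ 3/2 > 2 ln 2. Otherwise, apply the concavity of the logarithm to the numbers e^{−s}/(1−θ) and 1/(1+θ), with weights (1−θ)/2 and (1+θ)/2. This gives

$$2\varphi(s)\le(1-\theta)s+(1-\theta)\ln(1-\theta)+(1+\theta)\ln(1+\theta).$$

Since ln(1+x) ≤ x, the last two terms sum to at most 2θ².

(iii) Expanding the definitions gives Δ = −ln(1 − tanh(s/2) tanh(t/2)) ≥ 0. If both s and t exceed M, then ⟨Δ⟩ ≤ M ≤ ⟨s⟩⟨t⟩. Otherwise we may assume s ≤ M. The function x ↦ −ln(1 − x tanh(s/2)) is convex on [0,1] and vanishes at 0. Therefore

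$$\Delta\le\tanh(t/2)\,\ln\frac{1+e^s}{2}\le\min(t,1)\,s\le\langle s\rangle\langle t\rangle. \qquad\square$$

Next we remove the small parts of the instance that are locally satisfiable. Put ζ = √η.

**Claim A.2** *There is a set Z ⊆ A ∪ B with p(Z) ≤ ζ and the following property. For every set Y ⊆ (A ∪ B)∖Z and every labeling of Y, a random edge lies inside Y and is satisfied with probability at most ζp(Y).*

**Proof.** Start with Z empty. While some labeled set Y violates the property, add Y to Z and keep its labels. The final labeling of Z satisfies a random edge with probability at least ζp(Z). This probability is at most η, so p(Z) ≤ ζ. □

Call an edge *good* if it avoids Z. A random edge is good with probability at least 1 − 2ζ. Let 𝒟 be the edge distribution conditioned on being good.

**Claim A.3** *Let f : (A ∪ B) × Σ → [0,∞]. For an edge e = (u,v) put*

$$R_e=\sum_{b\in\Sigma}\psi\Bigl(\sum_{a:\,\pi_e(a)=b}f(u,a),\ f(v,b)\Bigr).$$

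*Let Γ = Σ_{x,a} p(x)·2φ(f(x,a)). Then 𝔼_{e∼𝒟}⟨R_e⟩ ≤ (1 + 1/H)Γ.*

**Proof.** Let m(x) = Σ_a⟨f(x,a)⟩. By Claim A.1(i), Σ_x p(x)m(x) ≤ MΓ. Put τ = 8HM², and call x *heavy* if m(x) > τ. We first work with the original edge distribution.

A random edge has a heavy end with probability at most 2MΓ/τ. Since ⟨R_e⟩ ≤ M, such edges contribute at most 2M²Γ/τ = Γ/(4H) to the expectation.

For the other good edges we use Claim A.1(iii) and subadditivity:

$$\langle R_e\rangle\le\sum_a\varphi(f(u,a))+\sum_b\varphi(f(v,b))+\sum_{(a,b):\,\pi_e(a)=b}\langle f(u,a)\rangle\langle f(v,b)\rangle. \tag{5}$$

A random edge contains x with probability 2p(x). So the first two sums together contribute at most Γ.

Let K be the contribution of the last sum, over the good edges with no heavy end. Independently for each non-heavy x ∉ Z, give x the label a with probability ⟨f(x,a)⟩/τ, and leave it unlabeled with the remaining probability. The expected measure of the satisfied edges is K/τ². The expected p-weight of the labeled vertices is at most MΓ/τ. Claim A.2 and (3) now give K ≤ ζτMΓ ≤ Γ/(4H).

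In total the good edges contribute at most (1 + 1/(2H))Γ. Conditioning divides this by at least 1 − 2ζ ≥ 1 − 1/(4H), and the quotient is at most (1 + 1/H)Γ. □

Now fix i, a set L of depth-i nodes, and a potential U for L. Given e₁,…,e_i, let μ(z) be minus the logarithm of the probability, over ω, that no member of L can be reached from z by descending through open nodes. The node z itself need not be open. At depth i we have μ = ∞ on L and μ = 0 elsewhere.

Let |z| = j−1. The bits ω(z,b) and the bits in the subtrees of distinct children are all independent. Hence μ(z) equals the quantity R_{e_j} of Claim A.3, for f(x,a) = μ(z,(x,a)). This f depends only on e_{j+1},…,e_i.

Draw e₁,…,e_i independently from 𝒟. Conditioning on the later edges and applying Claim A.3 gives

$$w(z)\,\mathbb E\langle\mu(z)\rangle\le\Bigl(1+\frac1H\Bigr)\sum_{y:\,y^-=z}w(y)\,\mathbb E\,2\varphi(\mu(y)). \tag{6}$$

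Write Ū = 1 − U. For every child y of z we have

$$\bar U(z)^2\cdot2\varphi(\mu(y))\le \bar U(y)^2\langle\mu(y)\rangle+8\bigl(U(y)-U(z)\bigr)^2. \tag{7}$$

If Ū(y) ≥ Ū(z), this follows from Claim A.1(ii) with θ = 0. Otherwise use θ = 1 − Ū(y)²/Ū(z)², which is at most 2(1 − Ū(y)/Ū(z)).

Let S_j = Σ_{|z|=j} w(z)Ū(z)² 𝔼⟨μ(z)⟩, and let 𝓔_j be the part of the energy that comes from nodes of depth j. Inequalities (6) and (7) give

$$S_{j-1}\le\Bigl(1+\frac1H\Bigr)(S_j+8\mathcal E_j).$$

We have S_i = 0, because Ū vanishes on L and μ vanishes on the other nodes of depth i. Since 8(1 + 1/H)^H < 22, it follows that

$$\mathbb E\langle\mu(\text{root})\rangle=S_0\le22\,\mathcal E(U).$$

Suppose that L has a potential of energy less than M/22. Then some edge sequence has μ(root) < M. A random test with this sequence has a group disjoint from L with probability greater than e^{−M} = N^{−H}. So L meets all N^{4H} groups drawn for this sequence with probability at most exp(−N^{3H}).

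Each level of 𝒯 has at most N^{2H} nodes, so there are at most H·2^{N^{2H}} pairs (i,L). A union bound proves (b). □
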